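# Exact Second-Order Minimax Risk under a Convergence Rate of the Average Logging Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *adaptive experiments*, a fluctuating logging policy can still permit efficient estimation if its time average converges fast enough (Kato, 2021). This paper determines how close to the efficiency bound any policy and any estimator can come, given that rate. We consider the average treatment effect with two actions, a known covariate distribution, and Gaussian noise of constant variance $\sigma^2$. The outcome functions lie in a Sobolev-type ellipsoid of smoothness $s>0$ and squared radius $Q$, so the regression exponent is $q=s/(2s+1)$. Suppose that the average policy is within $\delta$ of the uniform policy in root mean square. We prove that $T$ times the mean squared error exceeds the efficiency bound, in the worst case, by at least
$$(1-o(1))\min_{k>0}\Big\{Qk^{-2s}+\sigma^2\big(\sqrt{c_sk/T}-\delta\big)_+^2\Big\},\qquad c_s=\frac{2s^2}{(s+1)(2s+1)}.$$
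This is Pinsker's bound with $\delta$ subtracted from the stochastic error. For $\delta=T^{-p}$ with $p>\max\{0,2q-1/2\}$, a tracking policy and an unbiased estimator attain it, including the constant. For the remaining $p>0$, the optimal excess is of order $T^{-4q}$. Hence fluctuation brings no gain over coin tossing when $p>q$, and a polynomial gain when $p<q$.

## 1 Introduction

In an adaptive experiment, the probability of choosing an action (the *logging policy*) is updated from past data. It need not settle down: tracking and balancing rules keep moving it, often between 0 and 1. Kato (2021) proposed requiring convergence only of the *average logging policy*. He gave conditions under which an adaptive doubly robust (ADR) estimator is then asymptotically normal, with the i.i.d. efficiency bound as its variance. These conditions couple two rates, $T^{-p}$ for the average policy and $T^{-q}$ for the outcome regression. They become easier to meet as $p$ grows.

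The efficiency bound cannot be improved to first order (Armstrong, 2022). The remaining room is in the *excess risk*, the amount by which $T$ times the mean squared error (MSE) exceeds that bound. Under coin tossing it decays only like $T^{-2q}$, which is slow when covariates are many or outcomes are rough. We ask how small it can be made by choosing both the estimator and the logging policy, subject to the rate $T^{-p}$.

We answer this for two actions, a known covariate distribution, Gaussian noise of constant variance, and Sobolev-type outcome functions. The answer is the formula in the abstract, and it has three consequences.

1. If $p>q$, no policy improves on a fair coin, even in the constant of the second-order term. This includes deterministic and outcome-dependent policies.
2. If $0<p<q$, the optimal excess risk is of order $T^{-\min\{2s(1-2p),\,4q\}}$, which is polynomially smaller. We find its exact constant when the first exponent is strictly smaller than the second, and also at the transition $p=q$.
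3. Under a fair coin, the ADR estimator with the true propensity can attain the optimal rate. Its constant is larger than the optimal one by a factor of at least $(2s+2)^{2q}$.

The mechanism is simple. Covariate imbalance is the sum of a martingale, whose size no policy can change appreciably, and the accumulated deviation of the policy from its limit. Only this deviation can cancel the martingale. The quantity that DR theory wants to be small is therefore the budget for balancing covariates.

**Organization of this paper.** Section 2 sets up the problem, and Section 3 gives preliminary results and related work. Section 4 states the lower bound (Theorem 1) and the matching construction (Theorem 2). Section 5 evaluates the constants, and Section 6 discusses consequences and limitations. The appendices contain the full proofs.

## 2 Problem Setting

### 2.1 Data-Generating Process

At period $t=1,\dots,T$, a covariate $X_t$ is drawn from a known distribution $P$, independently of the history $\Omega_{t-1}$. An action $A_t\in\{1,2\}$ is drawn from $\pi_t(\cdot\mid X_t,\Omega_{t-1})$. Put $Z_t=1$ if $A_t=1$ and $Z_t=-1$ otherwise. We observe
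$$Y_t=m(X_t)+Z_t\tau(X_t)+\varepsilon_t,$$
where $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of $(\Omega_{t-1},X_t,A_t)$. The policy may depend on $T$, on past outcomes, and on a random seed included in $\Omega_0$. It may equal 0 or 1.

Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $L^2(P)$ with $\sup_{j,x}|\phi_j(x)|\le B$. For $s,Q>0$, define
$$\mathcal W=\Big\{h:\sum_{j\ge1}j^{2s}\langle h,\phi_j\rangle^2\le Q\Big\}.$$
For the cosine basis on $[0,1]$, this is a Sobolev ellipsoid.

**Assumption 1.** The pair $(m,\tau)$ belongs to $\Theta=\{m\in\mathcal W,\ \tau-\int\tau\,dP\in\mathcal W\}$.

We write $\Theta_0\subset\Theta$ for the submodel in which $\tau$ is an arbitrary constant.

### 2.2 Parameter of Interest and Excess Risk

We estimate $R=\int\tau\,dP$. This is the mean outcome for the evaluation weight $(1/2,-1/2)$, that is, half the average treatment effect. The variance-minimizing propensity is $1/2$. The corresponding bound in Kato (2021) is $\Psi=\sigma^2+\mathrm{Var}(\tau(X))$.

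Define
$$u_t(x)=2\pi_t(1\mid x,\Omega_{t-1})-1,\qquad D_t=\sum_{r\le t}u_r,\qquad \bar u_t=D_t/t.$$
Thus $|\bar u_t(x)|$ is the $\ell_1$ distance between the average logging policy at $x$ and the uniform policy.

**Assumption 2.** For all parameters in the model, $\mathbb E\|\bar u_T\|^2\le\delta^2$.

The excess risk is $\mathrm{Ex}=T\,\mathbb E(\widehat R-R)^2-\Psi$. Its minimax value is
$$\mathcal E_T(\delta)=\inf_{\pi,\widehat R}\ \sup_{\Theta}\ \mathrm{Ex},$$
where $\pi$ ranges over the policies satisfying Assumption 2. The estimator may use the policy, $P$, $s$, $Q$, and $\sigma$.

**Remark 1.** Since $P$ is known, $\Psi$ is an efficiency bound only when $\tau$ is constant. Our lower bound uses only $\Theta_0$, while our upper bound holds on all of $\Theta$.

**Notations.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$; for vectors, they are Euclidean. Let
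$$q=\frac{s}{2s+1},\qquad k_0=T^{1-2q},\qquad c_s=\int_0^1(1-y^s)^2dy,\qquad d_s=\int_0^1y^s(1-y^s)\,dy=\frac{c_s}{2s}.$$
For real $k>1$, the Pinsker weights are $\lambda_j=(1-(j/k)^s)_+$. They satisfy $\|\lambda\|^2\le c_sk$. Constants $c,C>0$ may depend on $s,Q,\sigma,B$ and on fixed tuning parameters, but not on $T,\delta,m,\tau$. Finally,
$$V_T(\delta)=\min_{k>0}\Big\{Qk^{-2s}+\sigma^2\big(\sqrt{c_sk/T}-\delta\big)_+^2\Big\}.$$

## 3 Preliminaries of Second-Order Estimation

### 3.1 Estimation from Independent Samples

At $\delta=0$, we obtain the risk bound of Pinsker (1980):
$$V_T(0)=\big((2s+1)Q\big)^{1-2q}\Big(\frac{s\sigma^2}{(s+1)T}\Big)^{2q}.$$
With propensity $1/2$, the ADR estimator reduces to $T^{-1}\sum_tZ_t(Y_t-\widehat m_{t-1}(X_t))$, where $\widehat m_{t-1}$ is computed from $\Omega_{t-1}$.

**Proposition 1 (ADR estimator under a fair coin).** Let $\pi_t\equiv1/2$. Some choice of $(\widehat m_t)$ gives $\sup_\Theta\mathrm{Ex}\le CT^{-2q}$. Every choice gives
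$$\sup_{\Theta_0}\mathrm{Ex}\ge(1-o(1))(2s+2)^{2q}\,V_T(0).$$

The proof is in Appendix D.

### 3.2 Covariate Imbalance in Dependent Samples

For $h\in L^2(P)$, let $\xi_t(h)=Z_th(X_t)-\langle u_t,h\rangle$. Since $Z_t^2=1$, every policy satisfies
$$\mathbb E[\xi_t(h)\mid\Omega_{t-1}]=0,\qquad \mathbb E[\xi_t(h)^2\mid\Omega_{t-1}]=\|h\|^2-\langle u_t,h\rangle^2. \tag{1}$$
Define the imbalance $S_j=\sum_tZ_t\phi_j(X_t)$ and its martingale part $M_j=\sum_t\xi_t(\phi_j)$.

**Lemma 1.** Every policy satisfies
$$S_j=M_j+\langle D_T,\phi_j\rangle,\qquad \mathbb EM_j^2\le T,\qquad \sum_j(T-\mathbb EM_j^2)\le T.$$
Under Assumption 2, it follows that $\big(\mathbb E\sum_{j\le d}S_j^2\big)^{1/2}\ge\sqrt{T(d-1)}-T\delta$ for every $d$.

*Proof.* The identity holds by definition. By (1), $T-\mathbb EM_j^2=\sum_t\mathbb E\langle u_t,\phi_j\rangle^2$. Bessel's inequality and $\|u_t\|\le1$ give the bound on the sum. The last claim follows from the triangle inequality and Bessel's inequality for $D_T$. ∎

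A policy can therefore balance only about $T\delta^2$ directions.

### 3.3 Related Work

The closest result is due to Golubev and Härdle (2000). For partial linear models with a nonadaptive design, they showed that the second-order minimax term is given by Pinsker's bound. That corresponds to our fair-coin case. We allow all sequential policies and find how the bound changes with $\delta$.

First-order efficiency under a stable design is developed by Zhang and van der Laan (2025) and Shen et al. (2026). Li and Simchi-Levi (2026) express the efficiency bound through the *expected* average propensity. They also obtain a second-order rate, up to logarithmic factors, when the target propensity must be learned, and they study regression adjustment and balancing as two routes to efficiency. Our policy has expected average propensity $1/2$ for every $\delta$, so the effect found here is invisible to that summary. Cytrynbaum (2026) studies the excess variance of balancing designs. To our knowledge, no earlier result gives the minimax excess risk as a function of the convergence rate of the realized average policy.

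Several of our tools are borrowed. Bayesian second-order bounds for adaptive experiments appear in Li, Simchi-Levi, and Zhao (2024). Measuring imbalance by lost information goes back to Atkinson (1982). The $T^{-4q}$ floor uses a familiar observation from online vector balancing, that late arrivals cannot be fully offset; see Bansal and Spencer (2020) and Fiedler et al. (2026) for that problem. Our policy adapts the tracking rule of Garivier and Kaufmann (2016), and we bound its backlog as in Loynes (1962). The estimator uses cross-fitting (Chernozhukov et al., 2018). Proposition 1 combines the link between AIPW risk and online regression (Lee and Ma, 2024) with a cumulative-risk calculation in the style of Haussler and Opper (1997).

## 4 Minimax Excess Risk when the Average Logging Policy Converges

We first record some properties of $V_T$. Its objective is continuously differentiable and diverges as $k\to0$ and $k\to\infty$. A minimizer $k$ therefore satisfies the first-order condition
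$$\kappa:=1-\delta\sqrt{T/(c_sk)}\in(0,1],\qquad \kappa\sigma^2c_sk^{2s+1}=2sQT. \tag{2}$$
Substituting, and treating $\kappa\ge1/2$ and $\kappa<1/2$ separately for the last claim, gives
$$V_T(\delta)=Qk^{-2s}(1+2s\kappa)=\frac{\sigma^2\kappa k}{T}(d_s+\kappa c_s),\qquad k\asymp k_0+T\delta^2. \tag{3}$$
From now on, $k$ denotes this minimizer unless stated otherwise.

### 4.1 Lower Bound for All Policies and Estimators

**Theorem 1 (Lower bound).** As $T\to\infty$, uniformly over $\delta\in[0,1]$, over policies satisfying Assumption 2 on $\Theta_0$, and over estimators,
$$\sup_{\Theta_0}\mathrm{Ex}\ \ge\ \max\big\{(1-o(1))V_T(\delta),\ cT^{-4q}\big\}.$$
The same holds if Assumption 2 is replaced by $\sup_{\Theta_0}\mathbb P(\|\bar u_T\|>\delta)\le\epsilon_T$ for a given sequence $\epsilon_T\to0$.

The last sentence covers rates stated in probability, as in Kato (2021), provided that they hold uniformly over the model.

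To prove the theorem, we reduce it to a bound on imbalance. Consider a prior $\mu$ with $\tau\equiv R\sim\mathcal N(0,T^{2s+2})$ and $m=\sum_{j\le d}m_j\phi_j$, where $m_j\sim\mathcal N(0,v_j)$ and all coordinates are independent. Write $\phi=(\phi_j)_{j\le d}$ and $S=(S_j)_{j\le d}$, and let
$$\Phi=\sum_t\phi(X_t)\phi(X_t)^\top,\qquad \Sigma=\Phi+\sigma^2\mathrm{diag}(1/v_j),\qquad \zeta=\mu(m\notin\mathcal W).$$

**Lemma 2.** For every policy, every estimator, and every bounded random vector $w$,
$$\sup_{\Theta_0}\mathrm{Ex}\ge\frac{\sigma^2}{T}\,\mathbb E_\mu\big[2w^\top S-w^\top\Sigma w\big]-\sigma^4T^{-2s-3}-4T^{2s+3}\sqrt\zeta .$$

*Sketch of proof of Theorem 1.* We take Pinsker's prior for the reduced noise variance $\kappa\sigma^2$, and $w_j=\kappa\lambda_jM_j/T$. Lemma 1 then bounds $\mathbb E_\mu w^\top S$ from below. The full proofs of Lemma 2 and Theorem 1 are in Appendix B.

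### 4.2 A Tracking Policy and a Cross-Fitted Estimator

**Tracking rule.** We define the rule on a run of $n$ periods, indexed by $i$. Its parameters are $k>1$, $b\ge1$, $\beta\in[0,1]$, and $\gamma\in(0,1)$. Let
$$k_i=b\Big(1+\frac{n-i}{b}\Big)^{\gamma},\qquad K_i(x,y)=\sum_{j\le k_i}\lambda_j\phi_j(x)\phi_j(y),\qquad \Gamma_i(x)=\sum_{r\le i}\xi_r\big(K_r(x,\cdot)\big).$$
The policy is
$$u_i(x)=\begin{cases}0,& i\le\lfloor n/2\rfloor,\\ \mathrm{sgn}\big(-\beta\Gamma_{i-1}(x)-D_{i-1}(x)\big),& i>\lfloor n/2\rfloor,\end{cases}$$
where $\mathrm{sgn}(0)=0$. It tosses a fair coin in the first half. In the second half it is deterministic apart from ties, and it steers $D_i$ toward $-\beta\Gamma_i$. It never uses outcomes. The cutoff $k_i$ shrinks toward the end, when little time remains for corrections.

Define the backlog $H=-\beta\Gamma_n-D_n$, and let $F=D_n+\Gamma_n=(1-\beta)\Gamma_n-H$.

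**Lemma 3.** There is a constant $C_1=C_1(B,\gamma)$ for which the following hold.

- (a) $\sup_x\mathbb EH(x)^2\le C_1^2b^2$, and $|D_i(x)|\le1+\beta\max_{r\le n}|\Gamma_r(x)|$ for all $i$.
- (b) $\mathbb E\|\Gamma_n\|^2\le n\|\lambda\|^2$, and $\sup_x\mathbb E\Gamma_n(x)^2\le B^2n\|\lambda\|^2$.
- (c) $\mathbb E\big(\sum_iZ_ih(X_i)\big)^2\le2(n+C_1^2b^2)\|h\|^2$ for every $h\in L^2(P)$.
- (d) $\mathbb E\big(\sum_iZ_im(X_i)-\langle F,m\rangle\big)^2\le nQk^{-2s}+Q(b^{1-2s}+k^{1/\gamma-2s})$ for every $m\in\mathcal W$.

Part (d) shows that it suffices to estimate $\langle F,m\rangle$. The policy has already removed a fraction $\beta$ of $\Gamma_n$ from $F$.

**Policy.** Fix $p>0$ and an integer $L\ge3$, and suppose that $\delta\le T^{-p}$. Split the periods into $L$ folds by their residues modulo $L$. In each fold, run a separate copy of the rule that uses only that fold's data, so that the folds are independent. Take $k$ from (2), and set
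$$b=\min\{k_0,\sqrt T\},\qquad \gamma=1-\min\{p,q\},\qquad \beta\|\lambda\|=\min\Big\{\|\lambda\|,\ \big(\sqrt T\delta-C_1b\sqrt{L/T}\big)_+\Big\}.$$
When $\delta=0$, this policy is a fair coin.

**Estimator.** For fold $\ell$, compute pilot estimators $\widetilde m_\ell,\widetilde\tau_\ell$ from fold $\ell+1$ (mod $L$); they are the projection estimators of Lemma 4 in Appendix C. Let $I_\ell$ be the union of the other $L-2$ folds. Estimate $\langle h,m\rangle$ by
$$\widehat m_\ell[h]=\langle h,\widetilde m_\ell\rangle+\frac1{|I_\ell|}\sum_{t\in I_\ell}h(X_t)\big(Y_t-\widetilde m_\ell(X_t)-Z_t\widetilde\tau_\ell(X_t)\big).$$
With $F_\ell$ denoting the function $F$ of fold $\ell$, define
$$\widehat R=\frac1T\Big(\sum_{t=1}^TZ_tY_t-\sum_{\ell=1}^L\widehat m_\ell[F_\ell]\Big).$$

**Theorem 2 (Upper bound).** Fix $p,\eta>0$. There are $L$, $C$, and $T_0$ such that, under Assumption 1, the following hold for all $T\ge T_0$ and $0\le\delta\le T^{-p}$.

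- (i) The policy satisfies Assumption 2. Moreover, $\mathbb E\|\bar u_t\|^2\le81\delta^2$ at every $t\le T$.
- (ii) The estimator $\widehat R$ is unbiased.
- (iii) $\sup_\Theta\mathrm{Ex}\le(1+\eta)V_T(\delta)+CT^{-4q}$.

*Sketch of proof.* A sign symmetry in each fold makes the remainder exactly orthogonal to the efficient score. Lemma 3(d) gives the term $Qk^{-2s}$, and the noise in $\widehat m_\ell[F_\ell]$ gives the other term of $V_T(\delta)$. The full proofs of Lemma 3 and Theorem 2 are in Appendix C.

### 4.3 The Four Regimes

**Corollary 1.** Under Assumption 1, let $\delta=aT^{-p}$ with fixed $a,p>0$.

| Rate of the average policy | $\mathcal E_T(\delta)$ |
|---|---|
| $p>q$ | $\sim V_1(0)\,T^{-2q}$, attained by a fair coin |
| $p=q$ | $\sim V_1(a)\,T^{-2q}$, where $V_1(a)<V_1(0)$ |
| $\max\{0,2q-\frac12\}<p<q$ | $\sim Q\,(c_s/a^2)^{2s}\,T^{-2s(1-2p)}$ |
| $p\le2q-\frac12$ (possible only if $s>\frac12$) | $\asymp T^{-4q}$ |

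*Proof.* Rescaling $k$ by $k_0$ gives $V_T(\delta)=T^{-2q}V_1(T^q\delta)$. By (2) with $T=1$, $k$ is proportional to $\kappa^{-(1-2q)}$. Hence $a=(1-\kappa)\sqrt{c_sk}$ increases continuously from 0 to $\infty$ as $\kappa$ decreases from 1 to 0. By (3), $V_1$ is continuous and strictly decreasing, and $V_1(a)\sim Q(c_s/a^2)^{2s}$ as $a\to\infty$.

It follows that $T^{-4q}=o(V_T(\delta))$ in the first three rows, and $V_T(\delta)=O(T^{-4q})$ in the last. Apply Theorem 1, and apply Theorem 2 with exponent $p/2$ and arbitrary $\eta$. For the fair coin, apply Theorem 2 with $\delta=0$. ∎

## 5 Numerical Illustration

Let $s=Q=\sigma=1$ and $\delta=aT^{-1/3}$. With $T=1$, (2) and (3) give
$$k=(6/\kappa)^{1/3},\qquad a=(1-\kappa)\sqrt{k/3},\qquad V_1(a)=(1+2\kappa)/k^2.$$
The following limiting constants come from these formulas, not from simulation.

| $a$ | 0 | 0.44 | 0.74 | 0.96 | 1.53 |
|---|---|---|---|---|---|
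| $\lim T^{2/3}\mathcal E_T(\delta)$ | 0.909 | 0.382 | 0.180 | 0.095 | 0.020 |

By Proposition 1, the ADR estimator under a fair coin has a constant of at least $12^{1/3}\approx2.29$. The best estimator lowers this to $0.909$. Letting the average policy deviate by about $T^{-1/3}$ lowers it by another factor of about ten.

## 6 Discussion

First, we compare our thresholds with the conditions of Kato (2021), reading his $q$ as the minimax regression exponent. His worked example has $p=7/18$ and $q=1/3$, so it lies in the first row of Corollary 1. In our model, no policy that converges this fast has a second-order advantage over coin tossing. The product condition $p+q\ge1/2$ has the same effect whenever $q<1/4$.

Next, Kato (2021) leaves open how to treat inverse probability weighting (IPW) under average convergence. For IPW with the limiting propensity, efficiency requires the average policy to converge *slowly*.

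**Proposition 2.** Let $\widehat R^{\mathrm{IPW}}=T^{-1}\sum_tZ_tY_t$ and $\delta_T\in[0,1]$. Consider policies that ignore past outcomes and satisfy Assumption 2 with $\delta=\delta_T$. Some sequence of such policies gives $\mathrm{Ex}\to0$ for every $(m,\tau)\in\Theta$ if and only if $\sqrt T\delta_T\to\infty$.

The proof is in Appendix D.

Finally, we list the limitations. The lower bound uses Gaussian noise, so it does not directly cover bounded outcomes. The attaining procedure needs $T$, $P$, and the model constants. Theorem 2 requires $\delta$ to decay at least polynomially, and we do not find the constant in the last row of Corollary 1. Unequal variances and more than two actions remain open.

## 7 Conclusion

For a two-action Gaussian model with a known covariate distribution, we determined how the minimax excess risk depends on a polynomial convergence rate of the average logging policy. Above the floor $T^{-4q}$, the allowed deviation is subtracted from the stochastic error in Pinsker's bound. Fluctuation improves the rate exactly when the average policy may converge more slowly than the outcome regression.

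## Appendix A Preliminaries

**Proposition A.1** (Hall and Heyde, 1980, Theorem 2.11). Let $(N_i)$ be a martingale started at 0. Suppose that its predictable quadratic variation is at most $a_1^2$ and its increments are bounded by $a_2$. Then $(\mathbb E\max_i|N_i|^r)^{1/r}\le C_r(a_1+a_2)$ for every $r\ge2$.

**Proposition A.2** (Tropp, 2012, Theorem 1.4). Let $N_t$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(N_t)\le a_2$ and $\|\sum_t\mathbb EN_t^2\|_{\mathrm{op}}\le a_1^2$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tN_t\Big)\ge y\Big)\le d\exp\Big(-\frac{y^2/2}{a_1^2+a_2y/3}\Big).$$

Apply this to $N_t=\phi(X_t)\phi(X_t)^\top-I$, with $a_2=B^2d$ and $a_1^2=TB^2d$. For $d=O(T)$, with probability at least $1-T^{-2s-5}$,
$$\lambda_{\max}(\Phi)\le T+C\big(\sqrt{Td\log T}+d\log T\big). \tag{4}$$

**Proposition A.3** (Laurent and Massart, 2000, Lemma 1). For independent standard normal $g_j$ and weights $a_j\ge0$,
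$$\mathbb P\Big(\sum_ja_j(g_j^2-1)\ge2\|a\|_2\sqrt y+2\|a\|_\infty y\Big)\le e^{-y}.$$

Taking $a_j=j^{2s}v_j$ gives, for fixed $\eta>0$,
$$\sum_{j\le d}j^{2s}v_j\le(1-\eta)Q\ \text{ and }\ \max_{j\le d}j^{2s}v_j\le C/d\quad\Longrightarrow\quad\zeta\le e^{-cd}. \tag{5}$$

## Appendix B Proofs of Lemma 2 and Theorem 1

### Proof of Lemma 2

Put $v_0=T^{2s+2}$. The policy's factors in the likelihood do not involve the parameters. The posterior of $(R,m_1,\dots,m_d)$ is therefore Gaussian, with precision
$$\sigma^{-2}\begin{pmatrix}T+\sigma^2/v_0&S^\top\\ S&\Sigma\end{pmatrix}.$$
Let $\Delta=S^\top\Sigma^{-1}S$, which lies in $[0,T]$. The posterior variance of $R$ is
$$\varsigma^2=\frac{\sigma^2}{T+\sigma^2/v_0-\Delta}\le v_0.$$
Since $1/(1-y)\ge1+y$ for $y<1$,
$$T\varsigma^2\ge\sigma^2+\frac{\sigma^2\Delta}{T}-\frac{\sigma^4}{Tv_0}.$$
Also, $\Delta\ge2w^\top S-w^\top\Sigma w$ for every $w$.

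It remains to restrict the prior to $\mathcal W$. Let $g$ be standard normal, and let $E$ be any event with $\mathbb P(E^c)=z\le1/16$. For every real $y$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(g-y)^2\mathbf 1_E]\ge1-\sqrt{3z}-2|y|\sqrt z+y^2(1-z)\ge1-4\sqrt z.$$
The resulting bound is trivial for $z>1/16$. Apply it under the posterior with $E=\{m\in\mathcal W\}$, and use Jensen's inequality:
$$\sup_{\Theta_0}\mathbb E(\widehat R-R)^2\ge\mathbb E_\mu\big[(\widehat R-R)^2\mathbf 1_E\big]\ge\mathbb E_\mu\varsigma^2-4v_0\sqrt\zeta.$$
Since $\Psi=\sigma^2$ on $\Theta_0$, the lemma follows. ∎

### Proof of Theorem 1

By (2) and (3),
$$ck_0\le k\le CT,\qquad \kappa k/T\asymp k^{-2s}\le CT^{-2q},\qquad V_T(\delta)\ge cT^{-2s}.$$
All $o(1)$ terms below are therefore uniform in $\delta$. Equation (1) and Lemma 1 also hold under $\mathbb E_\mu$.

**Step 1: The prior.** Fix $\eta\in(0,1/2)$, and let $d=\lceil k\rceil-1$. Take
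$$v_j=(1-\eta)\frac{\kappa\sigma^2}{T}\frac{\lambda_j}{1-\lambda_j},\qquad w_j=\frac{\kappa\lambda_jM_j}{T}.$$
Riemann sums give $\sum_j\lambda_j=(c_s+d_s+o(1))k$ and $\sum_j\lambda_j(1-\lambda_j)=(d_s+o(1))k$. By (2),
$$j^{2s}v_j=\frac{(1-\eta)Q\,\lambda_j(1-\lambda_j)}{d_sk}.$$
Thus (5), applied with $\eta/2$, gives $\zeta\le e^{-ck_0}$. Both error terms in Lemma 2 are then $o(V_T(\delta))$.

**Step 2: The linear term.** Since $\|\bar u_T\|\le1$, we have $\mathbb E_\mu\|D_T\|^2\le T^2(\delta^2+\zeta)$. Lemma 1, together with the Cauchy–Schwarz and Bessel inequalities, gives
$$\mathbb E_\mu w^\top S\ge\kappa\Big(\sum_j\lambda_j-1-\|\lambda\|\sqrt T\,(\delta+\sqrt\zeta)\Big).$$
Now $\sqrt T\delta=(1-\kappa)\sqrt{c_sk}$ and $\|\lambda\|\le\sqrt{c_sk}$. Hence
$$\mathbb E_\mu w^\top S\ge\kappa k\,(d_s+\kappa c_s-o(1)). \tag{6}$$

**Step 3: The quadratic term.** From $\mathbb E_\mu M_j^2\le T$, we get $\mathbb E_\mu\|w\|^2\le\kappa^2c_sk/T$ and
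$$\sigma^2\sum_j\frac{\mathbb E_\mu w_j^2}{v_j}\le\frac{\kappa k\,(d_s+o(1))}{1-\eta}. \tag{7}$$
The event (4) contributes at most
$$\kappa^2c_sk+C\kappa k\Big(\sqrt{\kappa k\log T/T}+\kappa k\log T/T\Big)=\kappa^2c_sk+o(\kappa k)$$
to $\mathbb E_\mu w^\top\Phi w$. We always have $w^\top\Phi w\le4B^4k^2T$. The complement of (4) therefore contributes $O(T^{-2s-2})=o(\kappa k)$.

Combining these bounds with (6) and (7),
$$\mathbb E_\mu\big[2w^\top S-w^\top\Sigma w\big]\ge\kappa k\Big(d_s+\kappa c_s-\frac{\eta\,d_s}{1-\eta}-o(1)\Big).$$
By Lemma 2 and (3), $\sup_{\Theta_0}\mathrm{Ex}\ge(1-2\eta-o(1))V_T(\delta)$. Since $\eta$ is arbitrary, the first bound follows.

**Step 4: Convergence in probability.** Replace $w$ by $w\mathbf 1_E$, where $E=\{\|\bar u_T\|\le\delta\}$. Then $\mathbb P_\mu(E^c)\le\epsilon_T+\zeta$. The quadratic term can only decrease, and $\|D_T\|\le T\delta$ on $E$. Proposition A.1 gives $\mathbb E_\mu M_j^4\le CT^2$, so
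$$\sum_j\lambda_j\mathbb E_\mu[M_j^2\mathbf 1_{E^c}]\le CTk\sqrt{\epsilon_T+\zeta}=o(Tk).$$
Hence (6) remains valid, and so does the first bound.

**Step 5: The floor.** This step places no restriction on the policy. Take $r=\lfloor c'k_0\rfloor$, $d=4r+1$, and $v_j=\sigma^2/T$. For a small fixed $c'$, we have $\sigma^2d^{2s+1}/T\le Q/2$, so (5) applies.

Write $S=S'+M'+D'$. Here $S'$ is the imbalance after $T-r$ periods, and $M'$ and $D'$ are the martingale and drift parts of the last $r$ periods. By (1) and Bessel's inequality,
$$\mathbb E_\mu S'^\top M'=0,\qquad \mathbb E_\mu\|M'\|^2\ge r(d-1)=4r^2,\qquad \|D'\|\le r.$$
The triangle inequality gives $\mathbb E_\mu\|S\|^2\ge r^2$.

For large $T$, the event (4) implies $\Sigma\preceq3TI$. Take $w=S/(3T)$ on that event and $w=0$ elsewhere. Since $\|S\|^2\le B^2dT^2$,
$$\mathbb E_\mu\big[2w^\top S-w^\top\Sigma w\big]\ge\frac{r^2-o(1)}{3T}.$$
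Lemma 2 now gives $\sup_{\Theta_0}\mathrm{Ex}\ge ck_0^2/T^2=cT^{-4q}$. ∎

## Appendix C Proofs of Lemma 3 and Theorem 2

### Proof of Lemma 3

We use the bounds
$$\|K_i(x,\cdot)\|^2\le B^2\min\{k_i,\|\lambda\|^2\},\qquad \|K_i(x,\cdot)\|_\infty\le B^2k_i,\qquad \int\|K_i(x,\cdot)\|^2dP(x)\le\|\lambda\|^2.$$
With (1), they prove (b).

**Part (a).** Fix $x$, and write $G_i=-\beta\Gamma_i(x)$, $D_i=D_i(x)$, and $H_i=G_i-D_i$. The sequence $D_i$ moves up only when $D_{i-1}<G_{i-1}$, and down only when $D_{i-1}>G_{i-1}$. Induction gives $|D_i|\le1+\max_r|G_r|$.

Suppose that $H_i\le0$ for some $i\in[\lfloor n/2\rfloor,n-1]$, and let $n-w$ be the last such index. The final $w-1$ controls then equal 1, so $H_n\le G_n-G_{n-w}-w+2$. If there is no such index, all controls in the second half equal 1, and $H_n\le G_n-n/2$. The same argument applies to $-H_n$. Thus
$$|H_n|\le2+\max_{1\le w\le n}\big(|G_n-G_{n-w}|-w/2\big)_+ .$$

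For integers $\nu\ge0$, let $w_\nu=2^\nu b$ and $G^*_\nu=\max_{w\le\min\{w_\nu,n\}}|G_n-G_{n-w}|$. Then
$$|H_n|\le2+G_0^*+\sum_{\nu\ge1}(G^*_\nu-w_\nu/4)_+ . \tag{8}$$
During the last $\min\{\lfloor w_\nu\rfloor,n\}$ periods, $k_i\le\bar k:=2w_\nu2^{-(1-\gamma)\nu}$. Over these periods, $G$ has predictable quadratic variation at most $B^2w_\nu\bar k$ and increments at most $2B^2\bar k$. Proposition A.1 with $r=8/(1-\gamma)$ gives
$$\big(\mathbb E(G_\nu^*)^r\big)^{1/r}\le Cw_\nu2^{-(1-\gamma)\nu/2}.$$
Consequently,
$$\mathbb E(G^*_\nu-w_\nu/4)_+^2\le(w_\nu/4)^{2-r}\,\mathbb E(G_\nu^*)^r\le Cb^24^{-\nu}.$$
Minkowski's inequality in (8) proves (a).

**Part (c).** Let $K_i$ also denote the integral operator with that kernel. Then $\langle\Gamma_n,h\rangle=\sum_i\xi_i(K_ih)$, and so
$$\sum_iZ_ih(X_i)=\sum_i\xi_i(h-\beta K_ih)-\langle H,h\rangle. \tag{9}$$
Now use $\|h-\beta K_ih\|\le\|h\|$, equation (1), and part (a).

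**Part (d).** Similarly, $\sum_iZ_im(X_i)-\langle F,m\rangle=\sum_i\xi_i(m-K_im)$. By (1), its second moment is at most
$$n\sum_j(1-\lambda_j)^2m_j^2+\sum_{j<k}\#\{i:k_i<j\}\,m_j^2,\qquad m_j=\langle m,\phi_j\rangle.$$
The first term is at most $nQk^{-2s}$, because $1-\lambda_j\le(j/k)^s$. The count in the second term is zero for $j\le b$, and at most $b(j/b)^{1/\gamma}$ otherwise. The function $b(j/b)^{1/\gamma}j^{-2s}$ is monotone in $j$, so its maximum over $[b,k]$ is at an endpoint. The second term is therefore at most $Q(b^{1-2s}+k^{1/\gamma-2s})$. ∎

### The Pilot Estimators

Given $n$ observations, let $J=\lceil n^{1-2q}\rceil$, $\bar R=n^{-1}\sum_iZ_iY_i$, and $Y_i'=Y_i-Z_i\bar R$. Define
$$\widetilde m=\sum_{j\le J}\Big(\frac1n\sum_i\phi_j(X_i)Y_i'\Big)\phi_j,\qquad \widetilde\tau=\bar R+\sum_{j\le J}\Big(\frac1n\sum_i\phi_j(X_i)Z_iY_i'\Big)\phi_j.$$

**Lemma 4.** Suppose that $\mathbb E(\sum_iZ_ih(X_i))^2\le C'n\|h\|^2$ for all $h\in L^2(P)$. Then, uniformly on $\Theta$,
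$$\mathbb E\|\widetilde m-m\|^2+\mathbb E\|\widetilde\tau-\tau\|^2\le Cn^{-2q}.$$

*Proof.* Let $\tau^0=\tau-R$, and note that $\|m\|^2,\|\tau^0\|^2\le Q$. We have
$$\bar R-R=\frac1n\sum_i\big(\tau^0(X_i)+Z_im(X_i)+Z_i\varepsilon_i\big),$$
so $\mathbb E(\bar R-R)^2\le C/n$. Also,
$$Y_i'=m(X_i)+Z_i\tau^0(X_i)+\varepsilon_i+Z_i(R-\bar R).$$
Each empirical coefficient therefore differs from $\langle m,\phi_j\rangle$ or $\langle\tau^0,\phi_j\rangle$ by four terms:

- a centered i.i.d. average;
- an average of the form $n^{-1}\sum_iZ_ih(X_i)$ with $\|h\|^2\le B^2Q$;
- a noise average;
- a term bounded by $B|\bar R-R|$.

Each has second moment at most $C/n$. The total error is at most $C(J/n+J^{-2s})\le Cn^{-2q}$. ∎

Since $b^2\le T$, Lemma 3(c) verifies this hypothesis in every fold.

### Proof of Theorem 2

**Step 1: Symmetry.** Reverse the signs of $Z_t$ and $\varepsilon_t$ throughout fold $\ell$. By induction, this reverses that fold's $u_i$, $\xi_i$, $\Gamma_i$, and $D_i$. The joint law of $(X_t,Z_t,\varepsilon_t)_{t\le T}$ is therefore preserved. In particular, that fold's $D_i(x)$ and $F_\ell(x)$ have mean zero.

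**Step 2: The average policy.** If $\beta=0$, then $u_t\equiv0$ and (i) is trivial. Suppose that $\beta>0$. Independence of the folds, Step 1, and Lemma 3(a) and (b) give
$$(\mathbb E\|D_T\|^2)^{1/2}\le\beta\sqrt T\|\lambda\|+C_1\sqrt L\,b\le T\delta.$$
For large $T$, we have $D_t=0$ whenever $t\le T/3$. For later $t$, Lemma 3(a) and Doob's inequality give
$$\mathbb E\|D_t\|^2\le2L+8\beta^2T\|\lambda\|^2\le9T^2\delta^2.$$
Here we used that $\beta>0$ forces $T\delta>C_1\sqrt L\,b$, and that $b\to\infty$. This proves (i).

**Step 3: Orthogonality.** Write $T(\widehat R-R)=\Xi_0+\sum_\ell(W_\ell-U_\ell)$, where
$$\Xi_0=\sum_t\big(\tau(X_t)-R+Z_t\varepsilon_t\big),$$
$$W_\ell=\sum_{t\in\text{fold }\ell}Z_tm(X_t)-\langle F_\ell,m\rangle,\qquad U_\ell=\widehat m_\ell[F_\ell]-\langle F_\ell,m\rangle.$$
The linear functional $\widehat m_\ell[\cdot]$ uses only the other folds. The reversal in fold $\ell$ therefore fixes $\Xi_0$ and changes the sign of $W_\ell-U_\ell$. Hence $W_\ell-U_\ell$ has mean zero and is uncorrelated with $\Xi_0$. This proves (ii). Since $\mathbb E\Xi_0^2=T\Psi$,
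$$\mathrm{Ex}=\frac1T\,\mathbb E\Big(\sum_\ell(W_\ell-U_\ell)\Big)^2. \tag{10}$$

**Step 4: The remaining imbalance.** Put $\Xi_1=\sum_\ell W_\ell$, a sum of independent centered terms. By (3), $k\le CT^{1-2\min\{p,q\}}$, so $k^{1/\gamma}=o(T)$. Also, $b^{1-2s}/T\le k_0^{1-2s}/T=T^{-4q}$, because $b=k_0$ when $s\ge1/2$ and $b\le k_0$ otherwise. Lemma 3(d) gives
$$\mathbb E\Xi_1^2/T\le(1+o(1))Qk^{-2s}+CT^{-4q}. \tag{11}$$

**Step 5: The cost of the correction.** Let
$$e=\big(\sqrt{c_sk/T}-\delta\big)_++2C_1\sqrt L\,b/T.$$
The choice of $\beta$ gives $(1-\beta)\sqrt T\|\lambda\|+C_1\sqrt L\,b\le Te$. By Lemma 3(a) and (b), and since $B\ge1$,
$$\sum_\ell\mathbb E\|F_\ell\|^2\le T^2e^2,\qquad \sup_x\mathbb EF_\ell(x)^2\le B^2T^2e^2. \tag{12}$$
Write $\sum_\ell U_\ell=\Xi_2+\Xi_3$, where
$$\Xi_2=\sum_t\varepsilon_t\sum_{\ell:\,t\in I_\ell}\frac{F_\ell(X_t)}{|I_\ell|}.$$
The noise is independent of all covariates and actions, so $\mathbb E\Xi_1\Xi_2=0$. For $t\in I_\ell\cap I_{\ell'}$ with $\ell\ne\ell'$, the objects $X_t$, $F_\ell$, and $F_{\ell'}$ are independent, and the last two are centered. The cross terms vanish, so
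$$\frac{\mathbb E\Xi_2^2}{T}=\frac{\sigma^2}{T}\sum_\ell\frac{\mathbb E\|F_\ell\|^2}{|I_\ell|}\le(1+o(1))\frac{L}{L-2}\,\sigma^2e^2. \tag{13}$$

The $\ell$th summand of $\Xi_3$ is
$$\frac1{|I_\ell|}\sum_{t\in I_\ell}\Big(h_1(X_t)-\int h_1\,dP+Z_th_2(X_t)\Big),\qquad h_1=F_\ell\,(m-\widetilde m_\ell),\quad h_2=F_\ell\,(\tau-\widetilde\tau_\ell).$$
Condition on folds $\ell$ and $\ell+1$. By Lemma 3(c), the conditional second moment is at most $C(\|h_1\|^2+\|h_2\|^2)/T$. These two folds are independent, so (12) and Lemma 4 give
$$\mathbb E\big(\|h_1\|^2+\|h_2\|^2\big)\le CT^2e^2T^{-2q}.$$
Therefore
$$\mathbb E\Xi_3^2/T\le Ce^2T^{-2q}=o(e^2). \tag{14}$$

**Step 6: Conclusion.** Insert (11), (13), and (14) into (10). Using $\mathbb E\Xi_1\Xi_2=0$ and Minkowski's inequality for $\Xi_3$,
$$\sup_\Theta\mathrm{Ex}\le(1+o(1))\Big(Qk^{-2s}+\frac{L}{L-2}\sigma^2e^2\Big)+CT^{-4q}.$$
Since $b^2/T^2\le T^{-4q}$, every fixed $\eta'>0$ satisfies
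$$e^2\le(1+\eta')\big(\sqrt{c_sk/T}-\delta\big)_+^2+CT^{-4q}.$$
Choosing $L$ large and $\eta'$ small proves (iii). ∎

## Appendix D Proofs of Propositions 1 and 2

### Proof of Proposition 1

Under a fair coin, the centered summands
$$\tau(X_t)-R+Z_t\varepsilon_t+Z_t(m-\widehat m_{t-1})(X_t)$$
are martingale differences, and their three parts are uncorrelated. Hence
$$\mathrm{Ex}=\frac1T\sum_t\mathbb E\|\widehat m_{t-1}-m\|^2.$$
Lemma 4, with $\widehat m_0=0$, gives the upper bound because $2q<1$.

For the lower bound, take $\tau=0$. Projecting $\widehat m_{t-1}$ onto the closed convex set $\mathcal W$ cannot increase the loss, so we may assume that it lies there. Fix $\eta\in(0,1)$, and choose $k$ and the prior variances by
$$\frac{2s\,\sigma^2k^{2s+1}}{(2s+1)T}=(1-\eta)Q,\qquad v_j=\frac{\sigma^2}{T}\big((k/j)^{2s}-1\big)\quad(j<k).$$
Then (5) applies. Since $\mathbb E_\mu\|m\|^4\le3Q^2$, the event $m\notin\mathcal W$ contributes at most $C\sqrt\zeta$ to each Bayes risk.

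After $t-1$ periods, the $j$th diagonal entry of the posterior precision has mean $1/v_j+(t-1)/\sigma^2$. The inequality $(A^{-1})_{jj}\ge1/A_{jj}$ for positive definite $A$, and Jensen's inequality, give
$$\sup_{\Theta_0}\mathrm{Ex}+C\sqrt\zeta\ge\frac1T\sum_{j<k}\sum_{t=1}^T\Big(\frac1{v_j}+\frac{t-1}{\sigma^2}\Big)^{-1}\ge\frac{\sigma^2}{T}\sum_{j<k}\log\Big(1+\frac{Tv_j}{\sigma^2}\Big).$$
The right-hand side is asymptotic to
$$\frac{2s\sigma^2k}{T}=(1-\eta)^{1-2q}(2s+2)^{2q}\,V_T(0).$$
Since $\eta$ is arbitrary, the claim follows. ∎

### Proof of Proposition 2

**Necessity.** Take $m=\sqrt Q\,j^{-s}\phi_j$ and $\tau=0$. Since the policy ignores outcomes, the law of $(S_j)_{j\ge1}$ does not depend on the parameters, and $\mathrm{Ex}=Qj^{-2s}\,\mathbb ES_j^2/T$. If this tends to zero for every $j$, Lemma 1 gives $\liminf\sqrt T\delta_T\ge\sqrt{d-1}$ for every $d$.

**Sufficiency.** Run the tracking rule on a single fold with
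$$\beta=1,\qquad \gamma=1/2,\qquad b=k=\min\{T^{1/4},\sqrt T\delta_T\}\to\infty.$$
By Lemma 3, $(\mathbb E\|D_T\|^2)^{1/2}\le\sqrt{c_skT}+C_1k$, which is at most $T\delta_T$ for large $T$. The sign symmetry of Appendix C gives $\mathrm{Ex}=T^{-1}\mathbb E(\sum_tZ_tm(X_t))^2$. Since $k_i\ge k$ for all $i$, equation (9) bounds this by
$$2Qk^{-2s}+2C_1^2Qk^2/T\to0.\qquad∎$$
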